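\documentclass[onecolumn,secnumarabic,amssymb,nobibnotes,notitlepage,aps,prd]{revtex4-1}
\usepackage{amsmath}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ord}{\mathcal{O}}

\begin{document}

\title{When do correlations grow in strongly recurrent networks?\\
A short proof for the linearized theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In the linearized theory of strongly recurrent binary networks, each spatial Fourier mode of the average cross-correlations solves a linear matrix equation. Darshan, van Vreeswijk and Hansel determined how its solution depends on the population size, $N$, and on the number of inputs, $K$, in a stable balanced state with fixed gains and non-degenerate autocorrelations. The solution is of order $K^{P-1}/N$ if the largest Jordan block of the interaction matrix with an eigenvalue on the imaginary axis has size $P\geq2$. Otherwise it is $\Ord(1/N)$. Their proof runs a two-index recursion for every pair of Jordan blocks. Here we give a proof which needs neither a recursion nor pairs of blocks. Adding the autocorrelations to the cross-correlations produces a positive semidefinite matrix. Its size is therefore set by its diagonal, and along a Jordan chain each diagonal element is the integral of a polynomial times an exponential. This one integral gives both the upper and the lower bound. The proof covers the original non-degeneracy hypothesis, and also every case in which the autocorrelations are positive.

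\section{Introduction}

When neurons receive many inputs, $K$, of strength $\Ord(1/\sqrt K)$, recurrent dynamics can make excitation and inhibition cancel and sustain irregular activity \cite{vVS}. In unstructured networks this balanced state is generically only weakly correlated. Average pair correlations are $\Ord(1/N)$, with $N$ the number of neurons per population, even if the connectivity is dense \cite{Renart,Helias}.

Darshan, van Vreeswijk and Hansel \cite{DVH} identified the architectures which escape this rule. They linearized the dynamics of the correlations around a stable balanced state and took the gains and the autocorrelations to be independent of $K$ and $N$ at leading order. Under a non-degeneracy condition on the autocorrelations, their two scaling correlation theorems show that correlations diverge with $K$ on the scale $1/N$ only if the interaction matrix contains an explicit or hidden feedforward chain of undamped modes. If the longest such chain has $P$ stages, the amplification factor is $K^{P-1}$.

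The proof in Appendix B of \cite{DVH} transforms the correlation matrix with two Jordan bases and cuts it into sectors, one for each pair of Jordan blocks. A recursion in two indices then propagates orders of magnitude through each sector. Whether the highest order is reached depends on the elements of a transformed autocorrelation matrix, whose zeros are discussed separately.

In the present paper we replace this analysis by a positivity argument. Once autocorrelations are included, the unknown is a covariance matrix, and covariances are bounded by variances. It is thus enough to compute variances, and each of them involves a single Jordan chain. The tools are classical, and their origin is discussed in Section~\ref{SPrevious}.

Section~\ref{SModel} recalls the model and the equation for the correlations. Section~\ref{STwo} illustrates the method with two populations. The theorems are stated in Section~\ref{STheorems}, and Section~\ref{SAppli} gives the prefactors with examples. The entire proof of the theorems is in Appendix~\ref{ApProof}. Appendix~\ref{ApMore} contains refinements on which the proof does not depend.

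\section{The network model}\label{SModel}

\subsection{Architecture and dynamics}

The model of \cite{DVH} has $D$ populations of $N$ binary neurons, placed on a ring and updated with Glauber dynamics. A neuron of population $\beta$ contacts a neuron of population $\alpha$ at distance $\Delta$ with probability $Kf_{\alpha\beta}(\Delta)/N$ and strength $J_{\alpha\beta}/\sqrt K$. In the homogeneous balanced state, population $\alpha$ has an average gain, $g_\alpha$, and an average equal-time autocorrelation, $A_\alpha$. The latter is an average of variances, so $A_\alpha\geq 0$.

The spatial Fourier modes decouple. We fix a mode, $n$, and define the $D\times D$ matrices
\[
M_{\alpha\beta}=g_\alpha J_{\alpha\beta}f^{(n)}_{\alpha\beta},
\qquad A=\mathrm{diag}(A_1,\ldots,A_D).
\]
The interaction matrix, $M$, is called $\bar{\mathcal J}^{(n)}$ in \cite{DVH}. It is real when connection probabilities depend only on distance, but we allow it to be complex unless stated otherwise.

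\subsection{Equation for the correlations}

Let $C$ be the $n^{th}$ Fourier mode of the average equal-time cross-correlations. In the linearized theory it satisfies (Eq.~(26) of \cite{DVH})
\begin{equation}\label{eC}
2C=\sqrt K\,(MC+CM^\dagger)+\frac{\sqrt K}{N}\,(MA+AM^\dagger).
\end{equation}
The correlation theorems are statements about this equation. As in \cite{DVH}, we assume:

\medskip
\noindent (i) $M$ and $A$ do not depend on $K$ and $N$.

\noindent (ii) The balanced state is stable for all large $K$. That is, every eigenvalue of $M$ satisfies $\sqrt K\re\lambda<1$ for all large $K$, or equivalently $\re\lambda\leq0$.
\medskip

Rather than $C$, we study $X=A+NC$. As checked in Appendix~\ref{ApProof}, it is given by
\begin{equation}\label{eX}
X=2\int_0^\infty e^{-2t}\,e^{\sqrt K tM}A\,e^{\sqrt K tM^\dagger}\,dt .
\end{equation}
Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the associated operator norm. We write $x\asymp y$ if, for all large $K$, the ratio $x/y$ lies between two positive constants independent of $K$ and $N$.

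\section{Feedforward structure with two populations}\label{STwo}

Consider an excitatory ($E$) and an inhibitory ($I$) population with $A_E,A_I>0$. Suppose that $M\neq0$ has zero trace and zero determinant. Then $M^2=0$, so that $e^{uM}=I+uM$, and Eq.~\eqref{eX} gives
\begin{equation}\label{eTwo}
C=\frac{\sqrt K}{2N}\,(MA+AM^\dagger)+\frac{K}{2N}\,MAM^\dagger .
\end{equation}
The last term cannot vanish, because $\tr(MAM^\dagger)=\sum_{\alpha\beta}|M_{\alpha\beta}|^2A_\beta>0$. Hence $\|C\|\asymp K/N$, whether the feedforward structure is explicit or hidden. For instance, if the only non-zero element of $M$ is $M_{EI}$, one finds $C_{EE}=K|M_{EI}|^2A_I/(2N)$, $C_{EI}=\sqrt K M_{EI}A_I/(2N)$ and $C_{II}=0$, in agreement with Eq.~(31) of \cite{DVH}.

The general proof rests on the same two facts. Along a feedforward chain the propagator is a polynomial in $\sqrt K t$, and the leading coefficient of a variance is a sum of squares.

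\section{The scaling correlation theorems}\label{STheorems}

We call a Jordan block of $M$ {\it marginal} if its eigenvalue has zero real part. In the terminology of \cite{DVH}, these are the blocks whose real part is a shift matrix. Let $P$ be the size of the largest marginal block, with $P=0$ if there is none.

The Jordan blocks of $M^\dagger$ are those of $M$ with conjugated eigenvalues. We fix a Jordan basis of $M^\dagger$ and denote by $V$ the matrix whose columns are its vectors. A block of $M$ with size $p$ and eigenvalue $\lambda$ corresponds to a {\it chain} $v_0,\ldots,v_{p-1}$ in this basis:
\begin{equation}\label{eChain}
(M^\dagger-\lambda^*I)\,v_d=v_{d-1},\qquad v_{-1}=0 .
\end{equation}
Our non-degeneracy assumption is:

\medskip
\noindent (iii) $Av_0\neq0$ for the first vector of each marginal chain.
\medskip

This holds automatically if all $A_\alpha>0$. It also follows from the hypothesis of \cite{DVH} that $\hat A=U^{-1}AV$ has no zero elements, where the columns of $U$ form a Jordan basis of $M$. Indeed, $Av_0=0$ would make a whole column of $\hat A$ vanish.

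Under assumptions (i)--(iii), Eq.~\eqref{eC} has a unique solution, and in Appendix~\ref{ApProof} we prove the following for $K\to\infty$.

\medskip
\noindent{\it Correlation Theorem 1:} $C=\Ord(1/N)$ if and only if $P\leq1$. In that case $\|C\|\asymp1/N$, except when $MA+AM^\dagger=0$, which gives $C=0$.

\medskip
\noindent{\it Correlation Theorem 2:} If $P\geq1$, then $C=\Ord(K^{P-1}/N)$. If $P\geq2$, this order is attained: $\|C\|\asymp K^{P-1}/N$.

\medskip
\noindent{\it Corollary:} Let $M$ be real and $D\geq2$. Then $\|C\|\asymp K^{D-1}/N$ if and only if $M$ is nilpotent of degree $D$.
\medskip

The shift matrices excluded in Theorem 1 of \cite{DVH} must be understood to have size at least two, as in the Discussion of that paper. For example, $M=\mathrm{diag}(0,-1)$ has a marginal block of size one, and yet $NC=\mathrm{diag}\big(0,-A_2\sqrt K/(1+\sqrt K)\big)$ is bounded.

\section{Applications}\label{SAppli}

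\subsection{Which populations are strongly correlated}

Equation~\eqref{eX} also gives the prefactor in Theorem 2. Let $\Pi_\lambda$ be the spectral projector of $M$ onto the generalized eigenspace of $\lambda$, and let $R_{\lambda,k}=(M-\lambda I)^k\Pi_\lambda$. Under (i) and (ii), and for $P\geq2$, we show in Appendix~\ref{ApMore} that
\begin{equation}\label{eLimit}
\lim_{K\to\infty}\frac{NC}{K^{P-1}}
=\frac{1}{4^{P-1}}\binom{2P-2}{P-1}
\sum_{\re\lambda=0}R_{\lambda,P-1}\,A\,R_{\lambda,P-1}^\dagger ,
\end{equation}
where the sum is over distinct eigenvalues. Thus, if all autocorrelations are positive, $C_{\alpha\alpha}$ reaches the order $K^{P-1}/N$ exactly when one of the matrices $R_{\lambda,P-1}$ in this sum has a non-zero row $\alpha$.

\subsection{Examples with three populations}

The three-population networks of \cite{DVH} have
\[
M=\begin{pmatrix}0&a&b\\0&m&c\\0&0&0\end{pmatrix},
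\qquad a,b,c<0,\quad m\leq0 .
\]
We take all $A_\alpha>0$. If $m=0$, then $P=3$ and $R_{0,2}=M^2$ has a single non-zero element, $ac$, in position $(1,3)$. Hence $NC_{11}/K^2\to\frac38a^2c^2A_3$.

If $m<0$, then $R_{0,2}=0$, and $R_{0,1}=M-M^2/m$ vanishes outside position $(1,3)$, where it equals $b-ac/m$. For $bm\neq ac$ we have $P=2$ and $NC_{11}/K\to\frac12(b-ac/m)^2A_3$. For $bm=ac$ the direct and indirect pathways from population 3 to population 1 cancel. Then $P=1$ and all correlations are $\Ord(1/N)$.

\section{Discussion}

\subsection{Main results}

We proved the two correlation theorems of \cite{DVH} and their corollary, with matching upper and lower bounds, under assumptions (i)--(iii). Positivity is used twice. It makes the off-diagonal elements irrelevant to the size of $X$, which removes the sectors and the distinction between pairs of eigenvalues with $\lambda+\lambda'^*=0$ and $\lambda+\lambda'^*\neq0$. It also shows that the leading coefficient of a variance cannot cancel. In particular, zeros of $\hat A$ never lower the exponent $P-1$ when all autocorrelations are positive. Diagonalizable matrices, repeated eigenvalues and oscillatory blocks need no separate treatment.

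\subsection{Generality of the results}

Appendix~\ref{ApMore} obtains from the same integral the bounds on individual elements in the Jordan basis, the exponent when (iii) fails, and the crossover for nearly marginal blocks.

Like the original theorems, all these results concern Eq.~\eqref{eC}. Its derivation from the network dynamics assumes weak correlations, which limits how fast $K$ may grow with $N$ \cite{DVH}. We do not address the validity of that approximation.

\subsection{Relation to previous works}\label{SPrevious}

The theorems, and the identification of marginal Jordan blocks as the relevant structure, are due to Darshan, van Vreeswijk and Hansel \cite{DVH}. Theirs is the only earlier proof of which we are aware.

Linear equations for correlations in binary networks go back to Ginzburg and Sompolinsky \cite{GS}. Their relation to Ornstein--Uhlenbeck processes and Lyapunov equations was developed by Grytskyy et al.\ \cite{Grytskyy}, van Albada et al.\ \cite{Albada} and Dahmen et al.\ \cite{Dahmen}. In particular, the idea of combining auto- and cross-correlations into one population covariance which solves a Lyapunov equation appears in \cite{Albada}. The integral solution of such an equation is classical \cite{Bellman}.

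Amplification by hidden feedforward chains was studied in \cite{Ganguli,Murphy,Goldman}. Hennequin, Vogels and Gerstner \cite{Hennequin} measured it in random networks by summing variances in a Schur basis, which is close in spirit to our reduction to the diagonal.

In control theory, Belabbas and Chen \cite{Belabbas} and Umezu and Sato \cite{Umezu} determined how the Gramian $W(T)=\int_0^Te^{uM}Ae^{uM^\dagger}du$ of a real system grows in the presence of marginal blocks. Since $X=(4/K)\int_0^\infty e^{-2T/\sqrt K}W(T)\,dT$, their results offer another route to the exponent $P-1$. That route first establishes the limit of the whole rescaled Gramian, including the elements which couple different blocks, and then takes a Laplace transform. The proof below needs neither step. Our contribution is the observation that the classical integral and the diagonal alone suffice for the correlation theorems.

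\appendix

\section{Proof of the correlation theorems}\label{ApProof}

\subsection{Reduction to variances}

With $X=A+NC$ and $G=\sqrt KM-I$, Eq.~\eqref{eC} reads $GX+XG^\dagger=-2A$. Any solution therefore satisfies
\[
\frac{d}{dt}\left(e^{tG}Xe^{tG^\dagger}\right)=-2\,e^{tG}A\,e^{tG^\dagger}.
\]
By (ii), $e^{tG}$ decays exponentially, so integrating from $0$ to $\infty$ gives Eq.~\eqref{eX}. The same computation with $A$ replaced by $0$ shows that the linear map $X\mapsto GX+XG^\dagger$ is injective, hence bijective. The solution thus exists and is unique.

By Eq.~\eqref{eX}, $X$ is positive semidefinite, and so is $V^\dagger XV$. The norm of such a matrix lies between its largest diagonal element and its trace. Since $V$ is fixed and invertible, $\|X\|$ is within constant factors of the largest of the $D$ variances
\begin{equation}\label{eVar}
v^\dagger Xv=2\int_0^\infty e^{-2t}\,\big|A^{1/2}e^{\sqrt K tM^\dagger}v\big|^2\,dt,
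\end{equation}
where $v$ runs over the Jordan basis.

\subsection{The variances along one chain}

Let $v_d$ belong to a chain as in Eq.~\eqref{eChain}, and put $\rho=-\re\lambda\geq0$. Then $e^{uM^\dagger}v_d=e^{u\lambda^*}\sum_{k=0}^d u^kv_{d-k}/k!$. For real $u$ this gives $|A^{1/2}e^{uM^\dagger}v_d|^2=e^{-2\rho u}q(u)$, where
\begin{equation}\label{eq}
q(u)=\bigg|\sum_{k=0}^d\frac{u^k}{k!}\,A^{1/2}v_{d-k}\bigg|^2=\sum_{j=0}^{2d}q_ju^j
\end{equation}
is a real polynomial which does not depend on $K$ or $N$. We insert this into Eq.~\eqref{eVar} with $u=\sqrt K t$ and use $\int_0^\infty t^je^{-zt}dt=j!/z^{j+1}$, valid for $\re z>0$:
\begin{equation}\label{eKey}
v_d^\dagger Xv_d=\sum_{j=0}^{2d}j!\,q_j\,\frac{(\sqrt K/2)^j}{(1+\rho\sqrt K)^{j+1}} .
\end{equation}

If $\rho>0$, every term is $\Ord(K^{-1/2})$. If $\rho=0$, the right-hand side is a polynomial in $\sqrt K$. It has degree exactly $2d$, because $q_{2d}=|A^{1/2}v_0|^2/(d!)^2>0$ by (iii). Hence $v_d^\dagger Xv_d\asymp K^d$ in a marginal chain. The largest $d$ in such a chain is $P-1$, and therefore
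\begin{equation}\label{eResult}
X\to0\quad\text{if }P=0,\qquad\qquad \|X\|\asymp K^{P-1}\quad\text{if }P\geq1 .
\end{equation}

\subsection{Conclusion}

Since $NC=X-A$ with $A$ fixed, Eq.~\eqref{eResult} shows that $NC$ is bounded for $P\leq1$ and that $\|NC\|\asymp K^{P-1}$ for $P\geq2$. This is Theorem 2 and the equivalence in Theorem 1.

For the last assertion of Theorem 1, Eq.~\eqref{eC} gives $\|MA+AM^\dagger\|\leq2(1+\|M\|)\,N\|C\|$ for $K\geq1$. Thus $N\|C\|$ is bounded away from zero unless $MA+AM^\dagger=0$, in which case the unique solution is $C=0$.

Finally, for $D\geq2$ the two theorems show that $\|C\|\asymp K^{D-1}/N$ if and only if $P=D$, that is, if and only if the Jordan form of $M$ is a single marginal block. The eigenvalue of this block is $\tr M/D$. For real $M$ it is real and has zero real part, so it vanishes. A single block with eigenvalue zero is the same as nilpotency of degree $D$. This proves the Corollary. \hfill$\square$

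\section{Refinements}\label{ApMore}

\subsection{Individual elements}

Assume (i) and (ii). Inserting $e^{uM}=\sum_\lambda e^{u\lambda}\sum_{k=0}^{D-1}u^kR_{\lambda,k}/k!$ into Eq.~\eqref{eX} and integrating term by term gives the exact expression
\begin{equation}\label{eFull}
X=\sum_{\lambda,\lambda'}\ \sum_{k,l=0}^{D-1}\binom{k+l}{k}
\frac{(\sqrt K/2)^{k+l}}{\big[1-\sqrt K(\lambda+\lambda'^*)/2\big]^{k+l+1}}\,
R_{\lambda,k}\,A\,R_{\lambda',l}^\dagger .
\end{equation}
Terms with $\lambda+\lambda'^*\neq0$ are $\Ord(K^{-1/2})$. By (ii), the others have $\lambda=\lambda'$ and $\re\lambda=0$, and they vanish unless $k,l\leq P-1$. The terms with $k=l=P-1$ give Eq.~\eqref{eLimit}.

Let $v_d$ and $v'_e$ belong to any two chains of $M^\dagger$, associated with $\lambda$ and $\lambda'$. The vector $R_{\mu,k}^\dagger v_d$ equals $v_{d-k}$ if $\mu=\lambda$ and $k\leq d$, and is zero otherwise. Equation~\eqref{eFull} thus shows that $v_d^\dagger Cv'_e$ is $\Ord(K^{(d+e)/2}/N)$ if $\lambda+\lambda'^*=0$, and $\Ord(1/N)$ otherwise. The Hermitian conjugates of the rows of $U^{-1}$, read backwards in each block, form chains of $M^\dagger$. We therefore recover the bounds of \cite{DVH} on all the elements of $U^{-1}CV$.

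\subsection{Some autocorrelations are zero}

Assume (i) and (ii), but not (iii). In a marginal chain of length $p$, let $r$ be the first index with $Av_r\neq0$, and let $r=p$ if there is none. The polynomial in Eq.~\eqref{eq} vanishes for $d<r$ and has degree exactly $2(d-r)$ for $d\geq r$. The rest of the proof is unchanged. Theorems 1 and 2 therefore hold for all $A_\alpha\geq0$, provided that $P$ is replaced by the largest value of $p-r$ over the marginal chains (zero if there is no such chain).

\subsection{Crossover and stability}

Here we drop (i) and (ii). We consider any $K$ at which all eigenvalues of $M$ satisfy $\sqrt K\re\lambda<1$, so that $e^{tG}$ decays and Eq.~\eqref{eVar} still holds. Assume that all $A_\alpha>0$, and let $a_-$ and $a_+$ be the smallest and largest eigenvalues of the positive definite matrix $V^\dagger AV$. The polynomial in Eq.~\eqref{eq} lies between $a_-$ and $a_+$ times $\sum_{k\leq d}u^{2k}/(k!)^2$. Hence
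\[
a_-w_d\leq v_d^\dagger Xv_d\leq a_+w_d,\qquad
w_d=\sum_{k=0}^d\binom{2k}{k}\frac{(K/4)^k}{(1+\rho\sqrt K)^{2k+1}} .
\]
Let $0<\rho\leq1$. Up to factors which depend only on $D$, $w_d$ equals $K^d$ for $1\leq K\leq\rho^{-2}$ and $\rho^{-2d-1}K^{-1/2}$ for $K\geq\rho^{-2}$. A nearly marginal chain thus amplifies like a marginal one until $K$ is of order $\rho^{-2}$, which is the crossover scale found in \cite{DVH}. The estimate is uniform over any family of networks in which $a_-$ and $a_+$ stay bounded away from zero and infinity.

Finally, Eq.~\eqref{eC} is the fixed point condition of the dynamics $dC/dt=GC+CG^\dagger+(\sqrt K/N)(MA+AM^\dagger)$. A deviation from the fixed point evolves as $e^{tG}\,\delta C(0)\,e^{tG^\dagger}$, which tends to zero. The equilibrium correlations are therefore stable whenever the balanced state is.

\end{document}
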